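# The Critical Radius of Decision-Dependent 2-Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fonseca and Junca robustify a stochastic program by placing, for every decision, a Wasserstein ball around the empirical law of the outcome. We study the smallest radius at which all these balls of order 2 contain the true laws, given $N$ independent observations. For linear outcomes and strongly log-concave data, this radius is at most of order $(w+\sqrt{\log N})/\sqrt N$, where $w$ is the Gaussian width of the normalized decision set. For outcomes in $[0,1]$ with chaining complexity $\Gamma$ in the uniform norm, we characterize the outcome laws that guarantee the rate $(\Gamma+1)/\sqrt N$. They are exactly those satisfying a scale-invariant Poincaré inequality on intervals. Bounded convex or concave functions of log-concave data always qualify. Lipschitz continuity is not enough: for $[0,1]$-valued 1-Lipschitz functions of standard Gaussian data, with $\Gamma$ bounded, the worst-case radius is $N^{-3/8}$ up to a factor $(\log N)^{1/4}$.

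**Keywords:** Distributionally robust optimization · Expectation constraints · Wasserstein metric · Generic chaining · Poincaré inequality

## 1 Introduction

We consider the stochastic program

$$\min_{x\in\mathcal X}\ \Phi\big(\mathbb P^{F(x,\cdot)}\big)\quad\text{subject to}\quad \mathbb E_{\mathbb P}[G(x,\xi)]\ge\mu. \tag{1}$$

Here $\xi$ has an unknown distribution $\mathbb P$, the symbol $\mathbb P^f$ denotes the law of $f(\xi)$, and $\Phi$ is a risk functional on laws. We observe independent samples $\widehat\xi_1,\dots,\widehat\xi_N$ of $\mathbb P$, with empirical distribution $\widehat{\mathbb P}_N$.

Let $W_p(\nu,\nu')$ be the infimum of $(\mathbb E|Y-Y'|^p)^{1/p}$ over couplings of $\nu$ and $\nu'$, and let $\mathcal B_r(\nu)$ be the closed $W_2$-ball of radius $r$ among laws on $\mathbb R$. Let $\gamma_{x,F},\gamma_{x,G}>0$ be Lipschitz constants of $F(x,\cdot)$ and $G(x,\cdot)$. Fonseca and Junca [11,12] replace (1) by

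$$\begin{cases}\displaystyle\min_{x\in\mathcal X}&\sup\big\{\Phi(\nu):\nu\in\mathcal B_{\varepsilon\gamma_{x,F}}\big(\widehat{\mathbb P}_N^{F(x,\cdot)}\big)\big\}\\[1mm] \text{subject to}&\inf\big\{\mathbb E_\nu[\zeta]:\nu\in\mathcal B_{\varepsilon\gamma_{x,G}}\big(\widehat{\mathbb P}_N^{G(x,\cdot)}\big)\big\}\ge\mu.\end{cases}\tag{2}$$

They also consider order 1, but their mean-variance model needs order 2. Their out-of-sample guarantee assumes that $\varepsilon\ge W_2(\widehat{\mathbb P}_N,\mathbb P)$. In dimension $n>4$ this distance typically decays like $N^{-1/n}$, see [13,15]. The balls in (2) are one-dimensional, however, and they contain the true laws as soon as $\varepsilon$ reaches the following quantity.

**Definition 1 (Critical radius).** *For a class $\mathcal F$ of measurable real functions, let*

$$\varepsilon_N^*(\mathcal F):=\sup_{f\in\mathcal F}W_2\big(\widehat{\mathbb P}_N^f,\mathbb P^f\big).$$

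*The class associated with (2) consists of the functions $F(x,\cdot)/\gamma_{x,F}$ and $G(x,\cdot)/\gamma_{x,G}$, $x\in\mathcal X$.*

The critical radius is at least the uniform error of the sample means. We ask when it obeys the same bounds, so that protecting every risk functional costs no more than protecting expectations.

Small radii that protect expected losses are known [14], as are bounds on projected distances for affine decision rules [18,24]. For order 1, Boedihardjo [10] and Bartl and Mendelson [5] obtain uniform estimates through chaining. For order 2 and log-concave data, the supremum over all unit directions is of order $\sqrt{n/N}$ up to logarithms [3,17], a bound that does not reflect the size of the decision set. The dimension-free bounds of order 2 in [10] decay like $N^{-1/4}$, and so does the bound from a single net. Uniform estimates of distribution functions [4] require Talagrand's $\gamma_1$-functional, which can be of order $\sqrt n$ when the Gaussian width is bounded.

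For Gaussian data and linear outcomes, the rate $w/\sqrt N$ is accessible through rotation invariance and Gaussian comparison [21]; see [25] for a related dual statement. We know of no such bound of order 2 for general decision sets beyond that setting. Our contributions are as follows.

- For linear outcomes and strongly log-concave data, we prove the rate $w/\sqrt N$ for every decision set, with only an additive logarithmic term. For subgaussian log-concave data we lose a factor $\sqrt{\log N}$.
- For bounded outcomes, with complexity measured in the uniform norm, we find the necessary and sufficient condition on the outcome laws for the rate $(\Gamma+1)/\sqrt N$. It holds for convex and concave functions of any log-concave vector.
- For bounded 1-Lipschitz functions of Gaussian data, we show that the sharp worst-case exponent of $N$ is $3/8$. The lower bound comes from a newsvendor problem.

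The proofs measure the empirical deviation by relative entropy on partitions that follow a chain of approximating decisions. They draw on multiscale partition bounds [13], transport-entropy inequalities [22], the chaining of information quantities [1], and the comparison of $W_2$ with a negative Sobolev norm [9,20].

Section 2 states the main results. Sections 3 and 4 treat inventory and portfolio problems, and Section 5 concludes. The proofs are in Appendix A.

## 2 Problem formulation and main results

The letters $C,c$ denote positive universal constants, and $\beta\in(0,1)$. For a metric space $(T,d)$, we write Talagrand's $\gamma_2$-functional as

$$\Gamma(T):=\inf_{(T_s)}\ \sup_{t\in T}\ \sum_{s\ge0}2^{s/2}d(t,T_s),$$

where $T_s\subset T$, $|T_0|=1$ and $|T_s|\le2^{2^s}$.

### 2.1 Linear case

**Assumption 1.** *The distribution $\mathbb P$ has a density $e^{-V}$, with $V:\mathbb R^n\to(-\infty,\infty]$ convex. For a positive definite matrix $\Lambda$, one of the following holds.*

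*(a) The function $V(\xi)-\frac12\xi^T\Lambda^{-1}\xi$ is convex.*

*(b) For all $x\ne0$ and $t\ge0$,*

$$\mathbb P\big(|\langle x,\xi-\mathbb E\xi\rangle|\ge t\sqrt{x^T\Lambda x}\big)\le2e^{-t^2/2}. \tag{3}$$

Condition (a) implies (b) by Herbst's argument [2]. It covers, for example, a Gaussian distribution conditioned on any convex set of positive probability.

For a bounded set $A\subset\mathbb R^n$ and a standard Gaussian vector $Z$, put

$$\mathcal F_A=\{\langle x,\cdot\rangle:x\in A\},\qquad w=\mathbb E\sup_{x\in A}\langle x,\Lambda^{1/2}Z\rangle,\qquad\sigma^2=\sup_{x\in A}x^T\Lambda x.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\beta$,*

$$\varepsilon_N^*(\mathcal F_A)\le C\kappa_N\,\frac{w+\sigma\sqrt{\log(eN/\beta)}}{\sqrt N}, \tag{4}$$

*where $\kappa_N=1$ in case (a) and $\kappa_N=\sqrt{\log(eN)}$ in case (b).*

The distance $W_2$ dominates the difference of the means. Hence $\mathbb E\varepsilon_N^*(\mathcal F_A)\ge w/\sqrt N$ for $\mathbb P=\mathcal N(0,\Lambda)$ and every $A$, and the term $w$ in case (a) is optimal.

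Order 2 is also the largest order for which (4) can hold. Take $\mathbb P=\mathcal N(0,I_N)$ and let $A$ be the unit sphere. The right side of (4) stays bounded. Comparing $p$-th moments in the direction $\widehat\xi_1/|\widehat\xi_1|$ gives $W_p\ge N^{-1/p}|\widehat\xi_1|-\sqrt p$, which diverges for $p>2$.

### 2.2 Nonlinear case

In this subsection the functions take values in $[0,1]$, and $\Gamma(\mathcal F)$ is computed in the uniform norm. Other bounded ranges follow by scaling. Generic chaining bounds the expected uniform error of the sample means by $C(\Gamma(\mathcal F)+1)/\sqrt N$, see [23].

**Definition 2 (Local Poincaré inequality).** *Let $\nu$ be a law on $[0,1]$ whose absolutely continuous part has density $\rho$. For $\alpha\in[0,2]$ and $K>0$, we write $\nu\in\mathrm{LP}(\alpha,K)$ if*

$$\inf_{a\in\mathbb R}\int_J(\phi-a)^2\,d\nu\le K|J|^\alpha\int_J\phi'(t)^2\rho(t)\,dt \tag{5}$$

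*for every interval $J\subset[0,1]$ and every Lipschitz function $\phi$.*

**Theorem 2.** *Let $\mathcal F$ be a class of measurable $[0,1]$-valued functions on any probability space, with $\mathbb P^f\in\mathrm{LP}(\alpha,K)$ for all $f\in\mathcal F$. Put*

$$\Theta_N=\frac{\Gamma(\mathcal F)+\sqrt{\log(e/\beta)}}{\sqrt N}.$$

*Then, with probability at least $1-\beta$,*

$$\varepsilon_N^*(\mathcal F)\le C\Big(\Theta_N+K^{\frac1{6-2\alpha}}\,\Theta_N^{\frac{4-\alpha}{6-2\alpha}}\Big).$$

For $\alpha=2$ the bound is linear in $\Theta_N$. The hypothesis is then also necessary.

**Theorem 3.** *For a family $\mathcal M$ of laws on $[0,1]$, the following are equivalent.*

*(i) $\mathcal M\subset\mathrm{LP}(2,K)$ for some $K$.*

*(ii) There is $B$ such that $\mathbb E\varepsilon_N^*(\mathcal F)\le B(\Gamma(\mathcal F)+1)/\sqrt N$ for every $N$, every probability space, and every class $\mathcal F$ of measurable $[0,1]$-valued functions with laws in $\mathcal M$.*

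*Given (i), one may take $B=C(1+\sqrt K)$. Given (ii), one may take $K=CB^2$.*

We next verify (5) in two situations. For a Borel set $S$ with $r$-neighborhood $S^r$, let $\mathbb P^+(S)=\liminf_{r\downarrow0}(\mathbb P(S^r)-\mathbb P(S))/r$.

**Proposition 1.** *Let $f$ take values in $[0,1]$.*

1. *If $\mathbb P$ is log-concave and $f$ is convex or concave on its support, then $\mathbb P^f\in\mathrm{LP}(2,e)$.*
2. *Suppose that $\mathbb P^+(S)\ge h\min\{\mathbb P(S),1-\mathbb P(S)\}$ for all Borel $S$, where $h>0$, and that $f$ is $\gamma$-Lipschitz. Then $\mathbb P^f\in\mathrm{LP}(1,\gamma/h)$.*

The standard Gaussian distribution satisfies the isoperimetric condition with $h=\sqrt{2/\pi}$ in every dimension [2]. Theorem 2 therefore gives the following.

**Corollary 1.** *Let $\mathcal F$ be $[0,1]$-valued. Each bound below holds with probability at least $1-\beta$.*

1. *If $\mathbb P$ is log-concave and every $f\in\mathcal F$ is convex or concave on its support, then $\varepsilon_N^*(\mathcal F)\le C\Theta_N$.*
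2. *If $\mathbb P$ is standard Gaussian and every $f\in\mathcal F$ is 1-Lipschitz, then $\varepsilon_N^*(\mathcal F)\le C\Theta_N^{3/4}$.*

In the second part we also used $\varepsilon_N^*\le1$. Theorem 4 below shows that its exponent is sharp.

### 2.3 Choice of Wasserstein radius

These bounds are valid radii for (2).

**Proposition 2.** *Let $\mathcal F$ be the class associated with (2). On the event $\{\varepsilon_N^*(\mathcal F)\le\varepsilon\}$, the following hold simultaneously for all $\Phi$.*

1. *Every feasible point of (2) is feasible for (1), and its robust objective value is at least its true risk.*
2. *If $\Phi$ is $L$-Lipschitz for $W_2$ and $\widehat x$ solves (2), then*

$$\Phi\big(\mathbb P^{F(\widehat x,\cdot)}\big)\le\inf\Big\{\Phi\big(\mathbb P^{F(x,\cdot)}\big)+2L\varepsilon\gamma_{x,F}:\ x\in\mathcal X,\ \mathbb E_{\mathbb P}G(x,\xi)\ge\mu+2\varepsilon\gamma_{x,G}\Big\}.$$

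The first part needs no continuity of $\Phi$, so it includes Value-at-Risk. The second includes the standard deviation and Conditional Value-at-Risk.

## 3 Newsvendor problem

Consider $m$ products with joint demand $\xi\in\mathbb R_+^m$. Costs and prices satisfy $0\le c_i\le p_i\le p$, and the orders satisfy $x\ge0$ and $\sum_ix_i\le b$. Let

$$F(x,\xi)=\sum_{i=1}^m\big(c_ix_i-p_i\min\{\xi_i,x_i\}\big),\qquad G(x,\xi)=\sum_{i=1}^m\min\{\xi_i,x_i\}.$$

With the $\ell_1$ norm on demands, we take $\gamma_{x,F}=p$ and $\gamma_{x,G}=1$.

**Corollary 2.** *For every log-concave demand distribution, the critical radius of this problem is at most $Cb\sqrt{(m+\log(1/\beta))/N}$ with probability at least $1-\beta$.*

The situation changes when the order may depend on an observed covariate. Let $\xi\sim\mathcal N(0,I_k)$, and let the demand be $D(\xi)=\min_i|\xi_i|$. The vendor sees the sign pattern $s(\xi)\in\{-1,1\}^k$ and orders $x_{s(\xi)}\in[0,1]$. The sales are

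$$f_x(\xi)=\min\{D(\xi),x_{s(\xi)}\}. \tag{6}$$

This function is 1-Lipschitz on each closed orthant and vanishes on the coordinate hyperplanes. It is therefore 1-Lipschitz on $\mathbb R^k$.

**Theorem 4.** *There is a universal $N_0$ such that the following holds for $N\ge N_0$ and $1\le\Gamma_0\le\sqrt N/\log N$. For some $k\le\log_2N$ there is a finite class $\mathcal F$ of functions (6) such that $\Gamma(\mathcal F)\le\Gamma_0$ and, with probability at least $1/2$,*

$$\varepsilon_N^*(\mathcal F)\ge\frac{c}{(\log N)^{1/4}}\Big(\frac{\Gamma_0}{\sqrt N}\Big)^{3/4}.$$

For $\Gamma_0=1$, the sample means are uniformly accurate to order $N^{-1/2}$, while the balls need a radius of nearly $N^{-3/8}$. Thus the Lipschitz assumption of [11] does not give the parametric radius, even for Gaussian data.

## 4 Portfolio optimization

Let $\xi\in\mathbb R^n$ be the vector of returns, let $F(x,\xi)=G(x,\xi)=\langle x,\xi\rangle$, and let $\mathcal X$ be any set of nonzero portfolios. Given a norm on returns, the Lipschitz constant is the dual norm $\|x\|_*$.

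**Corollary 3.** *Under Assumption 1(a), each of the following bounds holds with probability at least $1-\beta$.*

1. *For the Euclidean norm on returns,*
$$\varepsilon_N^*\le C\sqrt{\frac{\operatorname{tr}\Lambda+\|\Lambda\|_{\mathrm{op}}\log(eN/\beta)}{N}}.$$
2. *For the $\ell_\infty$ norm on returns,*
$$\varepsilon_N^*\le C\sqrt{\frac{\max_i\Lambda_{ii}\,\log(enN/\beta)}{N}}.$$

The first bound is a dimension-free estimate of the max-sliced 2-Wasserstein error. The second shows that the return distributions of all long-only portfolios can be estimated together from a sample whose size is logarithmic in the number of assets.

These radii also certify the usual Wasserstein ball in $\mathbb R^n$ for every risk functional of the portfolio return. Indeed, that ball projects onto the whole ball in (2), as observed in [24].

## 5 Conclusions and future work

The critical radius obeys the usual bound for sample means in two broad settings: linear outcomes of strongly log-concave data, up to an additive logarithm, and bounded convex outcomes of log-concave data. For bounded classes measured in the uniform norm, inequality (5) with $\alpha=2$ describes exactly which laws have this property.

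We have not determined the optimal logarithmic terms in Theorem 1, nor closed the gap $(\log N)^{1/4}$ in the Gaussian Lipschitz case. Our constants are not optimized, and using (4) requires a known matrix $\Lambda$. An extension of Theorem 2 to unbounded classes with subgaussian increments is left open.

## A Proofs of Lemmas and Theorems

Section A.1 lists the known results we use. Section A.2 contains the probabilistic estimate shared by Theorems 1 and 2. The remaining sections prove the main statements.

### A.1 Known results

**Chaining** [23]. If $T'\subset T$, then $\Gamma(T')\le2\Gamma(T)$. For finite $T\subset\mathbb R^n$ with the Euclidean metric, the majorizing measure theorem gives $\Gamma(T)\le C\,\mathbb E\max_{x\in T}\langle x,Z\rangle$. In terms of covering numbers,

$$\Gamma(T)\le C\int_0^\infty\sqrt{\log N(T,r)}\,dr.$$

In particular, $\Gamma(T)\le C\operatorname{diam}(T)\sqrt{\log|T|}$.

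**Functional inequalities.** A law $\nu$ on $\mathbb R$ satisfies $\mathrm{LSI}(v)$ if $\operatorname{Ent}_\nu(g^2)\le2v\int g'^2\,d\nu$ for smooth $g$. We write $H$ for relative entropy.

- (F1) Suppose that $\xi$ has density $e^{-U}$ and that $U(\xi)-\frac12\xi^TM\xi$ is convex, with $M$ positive definite. Then the law of $\langle x,\xi\rangle$ satisfies $\mathrm{LSI}(x^TM^{-1}x)$ (Bakry–Émery, see [2]).
- (F2) Multiplying a law by a density whose logarithm has oscillation at most $a$ multiplies its LSI constant by at most $e^a$ (Holley–Stroock, see [2]).
- (F3) If $\nu$ satisfies $\mathrm{LSI}(v)$, then $W_2^2(\nu',\nu)\le2vH(\nu'|\nu)$ for all $\nu'$ [8,19].
- (F4) A log-concave law on $\mathbb R$ with $\int e^{(t-a)^2/v}\,d\nu\le2$ for some $a$ satisfies $\mathrm{LSI}(Cv)$ [7].

### A.2 Empirical entropy along a chain

For a measurable set $S$, write $p_S=\mathbb P(S)$ and $\widehat p_S=\widehat{\mathbb P}_N(S)$. For a countable partition $\mathcal C$, put

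$$\mathrm{KL}(\mathcal C)=\sum_{S\in\mathcal C}h(\widehat p_S,p_S),\qquad n(\mathcal C)=\sum_{S\in\mathcal C}\min\{1,\sqrt{Np_S}\},$$

where $h(a,b)=a\log(a/b)-a+b\ge0$. Thus $\mathrm{KL}(\mathcal C)$ is the relative entropy of the cell frequencies, and it increases under refinement. We use only countably many partitions, so we may discard their $\mathbb P$-null cells.

**Lemma 1.** *For every $u>0$, we have $\Pr\{N\,\mathrm{KL}(\mathcal C)>20\,n(\mathcal C)+4u\}\le4e^{-u}$.*

*Proof.* We use the standard monotone Poissonization argument [16]. Let $Y$ be Poisson with mean $\lambda$. The two Chernoff bounds give $\Pr\{h(Y,\lambda)>t\}\le2e^{-t}$, so $\mathbb Ee^{h(Y,\lambda)/2}\le3$. If $\lambda\le1$, the bound $\Pr\{Y=k\}\le e^{-h(k,\lambda)}$ gives

$$\mathbb Ee^{h(Y,\lambda)/2}\le1+\sum_{k\ge1}(e\lambda/k)^{k/2}\le1+5\sqrt\lambda.$$

In all cases, $\mathbb Ee^{h(Y,\lambda)/2}\le\exp(5\min\{1,\sqrt\lambda\})$.

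Let $\widetilde N$ be an independent Poisson variable with mean $N$. Extend the sample to an infinite sequence, and let $Y_S$ count the points of $S$ among its first $\widetilde N$ terms. These counts are independent Poisson variables. Hence

$$\Pr\Big\{\sum_Sh(Y_S,Np_S)>t\Big\}\le e^{5n(\mathcal C)-t/2}.$$

Split $N\,\mathrm{KL}(\mathcal C)=\sum_Sh(N\widehat p_S,Np_S)$ according to whether $\widehat p_S>p_S$. One part is nondecreasing in each count, and the other is nonincreasing. Each of the events $\{\widetilde N\ge N\}$ and $\{\widetilde N\le N\}$ has probability at least $1/2$. Therefore

$$\Pr\{N\,\mathrm{KL}(\mathcal C)>2t\}\le4e^{5n(\mathcal C)-t/2}.$$

Take $t=10\,n(\mathcal C)+2u$. ∎

Now let $(\mathcal F,d)$ be a finite class of one of two types.

- (I) $\mathcal F=\mathcal F_A$, with $A$ in the Euclidean unit ball and $d$ Euclidean. The law $\mathbb P$ is centered and satisfies (3) with $\Lambda=I$. Put $L=\log(eN)$.
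- (II) $\mathcal F$ is $[0,1]$-valued and $d$ is the uniform distance. Put $L=1$.

Let $r_j=2^{-j}$. Given functions $f_1,f_2,\dots$, let $\mathcal A_0$ be the trivial partition. For $j\ge1$, let $\mathcal A_j$ be the partition by the value of $\lfloor f_j/r_j\rfloor$. Let $\mathcal C_j$ be the common refinement of $\mathcal A_j$ and $\mathcal A_{j+1}$, and put $\theta_j=\sqrt{\mathrm{KL}(\mathcal C_j)}$.

**Lemma 2.** *For each $f\in\mathcal F$ there are $f_j\in\mathcal F$, with $d(f,f_j)\le r_j$ and $f_j=f$ for large $j$, such that the following holds. With probability at least $1-\beta$, simultaneously for all $f$,*

$$\sum_{j\ge0}r_j\theta_j\le\Theta:=C\,\frac{\Gamma(\mathcal F)+\sqrt{L+\log(1/\beta)}}{\sqrt N}. \tag{7}$$

*Proof.* Choose sets $T_s$ that attain $\Gamma(\mathcal F)$ to within 1. Let $s_j$ be the least $s$ with $d(f,T_s)\le r_j$, and let $f_j$ be a point of $T_{s_j}$ nearest to $f$. The sequence $s_j$ is nondecreasing. Since $\mathcal F$ is finite, $f_j=f$ for large $j$.

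If $s_j=s+1$, then $r_j<d(f,T_s)$. The sum of the $r_j$ with this property is at most $2d(f,T_s)$. Consequently,

$$\sum_{j\ge1}r_j2^{s_j/2}\le1+2\sqrt2\,(\Gamma(\mathcal F)+1). \tag{8}$$

Next we show that $n(\mathcal C_j)\le C2^jL$. For $j\ge1$, index the cells by

$$\lfloor f_j/r_j\rfloor=i,\qquad\lfloor f_{j+1}/r_{j+1}\rfloor=2i+l.$$

On such a cell, $|f_j|\ge(|i|-1)r_j$ and $|f_{j+1}-f_j|\ge(|l|-2)r_{j+1}$. Moreover, $d(f_j,f_{j+1})\le3r_{j+1}$.

In case (II) this forces $0\le i\le2^j$ and $|l|\le5$. In case (I), the geometric mean of the two tail bounds from (3) gives

$$p_S\le2\exp\Big(-\tfrac14(|i|-1)_+^2r_j^2-\tfrac1{36}(|l|-2)_+^2\Big).$$

Since $\min\{1,\sqrt{Np_S}\}\le(Np_S)^{1/(2L)}\le e^{1/2}p_S^{1/(2L)}$, summing over $i$ and $l$ yields $n(\mathcal C_j)\le CL/r_j$. For $j=0$ the same count applies with a single index.

For fixed $j$ and $s$, the functions $f$ with $s_{j+1}=s$ produce at most $|T_0\cup\dots\cup T_s|^2\le2^{2^{s+1}+2}$ partitions $\mathcal C_j$. Apply Lemma 1 to each, with $u=\log(1/\beta)+j+2^{s+2}+C$. By a union bound, with probability at least $1-\beta$,

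$$N\theta_j^2\le C\big(2^jL+2^{s_{j+1}}+\log(1/\beta)\big)$$

for all $f$ and $j$. Take square roots, multiply by $r_j$, and sum using (8). ∎

### A.3 Proof of Theorem 1

After an affine change of variables and a rescaling, we may assume that $\mathbb E\xi=0$, $\Lambda=I$ and $\sigma=1$.

For a partition $\mathcal C$, define

$$\mathbb P_{\mathcal C}=\sum_{S\in\mathcal C}\widehat p_S\,\mathbb P(\cdot\mid S).$$

This measure has the empirical cell masses and the true conditional laws. The next lemma bounds the effect of refining a partition into slabs that are nearly level sets of $f$.

**Lemma 3.** *Let $f=\langle x,\cdot\rangle$ and $|x-y|\le r$. Let $\mathcal A$ be the partition by the value of $\lfloor\langle y,\xi\rangle/r\rfloor$, and let $\mathcal C$ refine $\mathcal A$. Then*

$$W_2\big(\mathbb P_{\mathcal C}^f,\mathbb P_{\mathcal A}^f\big)\le C\kappa_N\,r\sqrt{\mathrm{KL}(\mathcal C)}.$$

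*Proof.* For $S\in\mathcal A$ with $\widehat p_S>0$, put

$$P_S=\mathbb P(\cdot\mid S),\qquad Q_S=\mathbb P_{\mathcal C}(\cdot\mid S),\qquad H_S=H(Q_S|P_S).$$

Coupling within each cell and using the chain rule for entropy, we obtain

$$W_2^2\big(\mathbb P_{\mathcal C}^f,\mathbb P_{\mathcal A}^f\big)\le\sum_S\widehat p_SW_2^2(Q_S^f,P_S^f),\qquad\sum_S\widehat p_SH_S=\mathrm{KL}(\mathcal C)-\mathrm{KL}(\mathcal A). \tag{9}$$

Also $H(Q_S^f|P_S^f)\le H_S$. Write $S=\{a\le\langle y,\xi\rangle<a+r\}$.

*Case (a).* Multiply $P_S$ by $\exp(-(\langle y,\xi\rangle-a)^2/(2r^2))$ and normalize. As $S$ is convex, the resulting measure satisfies the hypothesis of (F1) with $M=I+yy^T/r^2$. We have

$$\sqrt{x^TM^{-1}x}\le\sqrt{y^TM^{-1}y}+|x-y|\le2r.$$

The logarithm of the multiplier has oscillation at most $1/2$ on $S$, and the same holds for the density ratio of the two laws of $f$. By (F1) and (F2), $P_S^f$ satisfies $\mathrm{LSI}(4e^{1/2}r^2)$. By (F3), $W_2^2(Q_S^f,P_S^f)\le14r^2H_S$. Now apply (9).

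*Case (b).* Put $U=\langle x-y,\xi\rangle$ and $L_S=\log(e/p_S)$. By (3), $\mathbb E_{\mathbb P}e^{U^2/(8r^2)}\le2$. Jensen's inequality then gives

$$\mathbb E_{P_S}e^{U^2/(8r^2L_S)}\le(2/p_S)^{1/L_S}\le e.$$

On $S$ we have $|f-a|\le r+|U|$, and $P_S^f$ is log-concave. Hence (F4) and (F3) give

$$W_2^2(Q_S^f,P_S^f)\le Cr^2L_SH_S.$$

By (9), the cells with $p_S\ge(eN)^{-2}$ contribute at most $Cr^2\log(eN)\,\mathrm{KL}(\mathcal C)$.

For the remaining cells we use the entropy inequality $\mathbb E_QU^2\le8r^2(H(Q|\mathbb P)+\log2)$. Taking $Q=Q_S$ and $Q=P_S$ gives

$$W_2^2(Q_S^f,P_S^f)\le2\mathbb E_{Q_S}(f-a)^2+2\mathbb E_{P_S}(f-a)^2\le Cr^2(H_S+L_S).$$

For these cells $\widehat p_S\ge1/N$ and $p_S<(eN)^{-2}$, so $h(\widehat p_S,p_S)\ge\widehat p_SL_S/3$. Their total contribution is therefore at most $Cr^2\,\mathrm{KL}(\mathcal C)$. ∎

*Proof (Theorem 1).* The distance in Definition 1 is continuous in $x$. By exhausting a countable dense subset of $A$, it suffices to treat finite $A$. Then $\Gamma(\mathcal F_A)\le Cw$.

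Work on the event of Lemma 2, case (I), and fix $f=\langle x,\cdot\rangle$. Apply Lemma 3 to the pairs $(\mathcal A_j,\mathcal C_j)$ and $(\mathcal A_{j+1},\mathcal C_j)$. The trivial partition corresponds to $y=0$ and $r=1$. We obtain

$$W_2\big(\mathbb P_{\mathcal A_j}^f,\mathbb P_{\mathcal A_{j+1}}^f\big)\le C\kappa_Nr_j\theta_j.$$

We have $\mathbb P_{\mathcal A_0}=\mathbb P$. For large $j$ we have $f_j=f$, and so $W_2(\mathbb P_{\mathcal A_j}^f,\widehat{\mathbb P}_N^f)\le r_j$. The triangle inequality and (7) now give (4). ∎

### A.4 Proofs of Theorems 2 and 3

*Proof (Theorem 2).* We may assume that $\Gamma(\mathcal F)<\infty$. The class is then separable, and the distance in Definition 1 is continuous in $f$. As before, it suffices to treat finite classes. Work on the event of Lemma 2, case (II), fix $f$, and write $\nu=\mathbb P^f$ and $\widehat\nu=\widehat{\mathbb P}_N^f$.

*Step 1: a potential whose slope is controlled under both laws.* Put $\bar\nu=(\nu+\widehat\nu)/2$ and $W=W_2(\bar\nu,\nu)$. Convexity gives $W_2^2(\widehat\nu,\bar\nu)\le\frac12W_2^2(\widehat\nu,\nu)$. By the triangle inequality,

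$$W_2(\widehat\nu,\nu)\le4W. \tag{10}$$

Let $(Y,Y')$ be the monotone coupling of $\bar\nu$ and $\nu$. There is a convex function $u$ on $\mathbb R$, with slopes in $[0,1]$, such that $Y'\in\partial u(Y)$ almost surely. Define

$$\phi(t)=t^2/2-u(t),\qquad\delta(t)=\operatorname{dist}(t,\partial u(t)).$$

Then $|\phi'|=\delta$ Lebesgue-almost everywhere. Since $\delta(Y)\le|Y-Y'|$,

$$\int\delta^2\,d(\nu+\widehat\nu)\le2W^2. \tag{11}$$

For $y\in\partial u(t)$, convexity of $u$ gives

$$\phi(t')\le\phi(t)+(t-y)(t'-t)+(t'-t)^2/2.$$

Choose $y$ nearest to $t$, and repeat with $t$ and $t'$ exchanged. This yields

$$|\phi(t)-\phi(t')|\le|t-t'|\big(\delta(t)+\delta(t')\big)+|t-t'|^2/2. \tag{12}$$

Taking instead $t=Y$ and $y=t'=Y'$, and integrating, gives $W^2/2\le\int\phi\,d(\bar\nu-\nu)$. With $\psi=\phi\circ f$, this reads

$$W^2\le\int\psi\,d(\widehat{\mathbb P}_N-\mathbb P). \tag{13}$$

*Step 2: approximation on cells.* Call a cell $S$ *light* if $\widehat p_S\le2p_S$, and *heavy* otherwise. We have $h(a,b)\ge(a-b)^2/(4b)$ for $a\le2b$, and $h(a,b)\ge a/6$ for $a>2b$. Hence, for every partition $\mathcal C$,

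$$\sum_{S\text{ light}}\frac{(\widehat p_S-p_S)^2}{p_S}\le4\,\mathrm{KL}(\mathcal C),\qquad\sum_{S\text{ heavy}}\widehat p_S\le6\,\mathrm{KL}(\mathcal C). \tag{14}$$

For $S\in\mathcal A_j$, let $R_S=\mathbb P(\cdot\mid S)$ if $S$ is light, and $R_S=\widehat{\mathbb P}_N(\cdot\mid S)$ if it is heavy. On $S$, define

$$\psi_j=\int\psi\,dR_S,\qquad D_j=\delta\circ f+\int\delta\circ f\,dR_S.$$

In both cases $(p_S+\widehat p_S)R_S\le3(\mathbb P+\widehat{\mathbb P}_N)$ on $S$. Jensen's inequality and (11) therefore give

$$\|D_j\|_{L^2(\mathbb P+\widehat{\mathbb P}_N)}\le CW.$$

Each set $f(S)$ lies in an interval $J_S\subset[0,1]$ of length at most $3r_j$. These intervals can be chosen so that almost every point belongs to at most three of them. By (12),

$$|\psi-\psi_j|\le Cr_j(D_j+r_j). \tag{15}$$

In particular,

$$\|\psi-\psi_j\|_{L^2(\mathbb P)}\le C(r_jW+r_j^2). \tag{16}$$

The Poincaré inequality provides a second bound. On a light cell, $\psi_j$ is the best constant approximation of $\psi$ under $\mathbb P$, so

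$$\int_S(\psi-\psi_j)^2\,d\mathbb P\le\inf_a\int_{J_S}(\phi-a)^2\,d\nu\le K(3r_j)^\alpha\int_{J_S}\phi'^2\rho\,dt.$$

By (11), the sum over light cells is at most $CKr_j^\alpha W^2$. On heavy cells we use (15). Their total $\mathbb P$-mass is at most $6\,\mathrm{KL}(\mathcal A_j)$ by (14). Thus

$$\|\psi-\psi_j\|_{L^2(\mathbb P)}\le C\Big(\sqrt K\,r_j^{\alpha/2}W+r_jW+r_j^2\sqrt{\mathrm{KL}(\mathcal A_j)}\Big). \tag{17}$$

*Step 3: summation.* The increment $\chi_j=\psi_{j+1}-\psi_j$ is constant on the cells of $\mathcal C_j$. Let $E_j$ be the union of the heavy cells of $\mathcal C_j$. By (14) and the Cauchy–Schwarz inequality,

$$\Big|\int\chi_j\,d(\widehat{\mathbb P}_N-\mathbb P)\Big|\le2\theta_j\|\chi_j\|_{L^2(\mathbb P)}+\int_{E_j}|\chi_j|\,d\widehat{\mathbb P}_N.$$

Since $\widehat{\mathbb P}_N(E_j)\le6\theta_j^2$, inequality (15) bounds the last integral by $C(r_j\theta_jW+r_j^2\theta_j^2)$. For the first term we use (16) and (17) at levels $j$ and $j+1$. Both $\mathrm{KL}(\mathcal A_j)$ and $\mathrm{KL}(\mathcal A_{j+1})$ are at most $\theta_j^2$. We arrive at

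$$\Big|\int\chi_j\,d(\widehat{\mathbb P}_N-\mathbb P)\Big|\le Cr_j\theta_j\Big(W+r_j\theta_j+\min\big\{\sqrt K\,r_j^{\alpha/2-1}W,\ r_j\big\}\Big).$$

Fix $\eta>0$. Considering $r_j\ge\eta$ and $r_j<\eta$ separately shows that the minimum is at most $\sqrt K\eta^{\alpha/2-1}W+\eta$.

The function $\psi_0$ is constant, and $\psi_j\to\psi$ uniformly because $\phi$ is Lipschitz on $[0,1]$. Summing over $j$ and using (7) and (13), we get

$$W^2\le C\Theta\big(W+\Theta+\sqrt K\eta^{\alpha/2-1}W+\eta\big).$$

It follows that $W^2\le C(\Theta^2+K\eta^{\alpha-2}\Theta^2+\eta\Theta)$. Choose $\eta=(K\Theta)^{1/(3-\alpha)}$ and apply (10). ∎

*Proof (Theorem 3).* Integrating the tail bound of Theorem 2 with $\alpha=2$ shows that (i) implies (ii).

Assume (ii). Fix $\nu\in\mathcal M$, an interval $J$ with $\nu(J)>0$, and $\phi\in C^2([0,1])$. Let $v$ denote the left side of (5).

Draw $Y_0\sim\nu$. If $Y_0\in J$, draw $Y_1,\dots,Y_M$ independently from $\nu(\cdot\mid J)$. Otherwise set them all equal to $Y_0$. The class $\mathcal F=\{Y_1,\dots,Y_M\}$ has all its laws equal to $\nu$ and has diameter at most $|J|$. Hence $\Gamma(\mathcal F)\le C|J|\sqrt{\log M}$. Moreover,

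$$\mathbb E\big(\phi(Y_a)-\phi(Y_b)\big)^2=2v\qquad(1\le a<b\le M).$$

By the central limit theorem,

$$X_N=\sqrt N\max_a\int\phi(Y_a)\,d(\widehat{\mathbb P}_N-\mathbb P)$$

converges in distribution to the maximum $X$ of a centered Gaussian vector. Sudakov's inequality gives $\mathbb EX\ge c\sqrt{v\log M}$.

Taylor's formula along optimal couplings gives

$$X_N\le\|\phi'\|_{L^2(\nu)}\sqrt N\,\varepsilon_N^*+\tfrac12\|\phi''\|_\infty\sqrt N\,(\varepsilon_N^*)^2.$$

By (ii), the last term tends to zero in probability. Move it to the left, take positive parts, and apply Fatou's lemma. This gives

$$c\sqrt{v\log M}\le B\|\phi'\|_{L^2(\nu)}\big(C|J|\sqrt{\log M}+1\big).$$

Letting $M\to\infty$ yields $v\le CB^2|J|^2\|\phi'\|_{L^2(\nu)}^2$.

Finally, let $\phi$ be Lipschitz, and let $E$ be a Lebesgue-null Borel set carrying the singular part of $\nu$. Choose smooth functions $g_k$ converging to $\phi'\mathbf 1_{J\setminus E}$ in $L^2(\nu+dt)$ on $[0,1]$. Suitable primitives of $g_k$ converge uniformly to $\phi$ on $J$, and $\int g_k^2\,d\nu\to\int_J\phi'^2\rho\,dt$. Applying the last inequality to these primitives proves (5) with $\alpha=2$ and $K=CB^2$. ∎

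### A.5 Proof of Theorem 4

Let $M=2^k$ be the largest power of two not exceeding $c_1\Gamma_0\sqrt N\log N$, where the universal constant $c_1\le1/2$ is fixed below. For large $N$ we have $\max\{2^{10},\sqrt N\}\le M\le N/2$, so $k$ is comparable to $\log N$. Put

$$\tau=\frac1{4k},\qquad\eta=\frac1{12k}\sqrt{\frac MN}.$$

Let $\mathcal F$ consist of the functions (6) with every $x_s\in\{\tau,\tau+\eta\}$. It has $2^M$ members and diameter at most $\eta$. Hence

$$\Gamma(\mathcal F)\le C\eta\sqrt M\le Cc_1\Gamma_0\le\Gamma_0$$

once $c_1$ is small enough.

The demand $D$ has a density bounded by $k$. Since $\tau+\eta\le1/(2k)$, the $M$ sets

$$O_s=\{\xi:s(\xi)=s,\ D(\xi)\ge\tau+\eta\}$$

have a common probability $q\in[1/(2M),1/M]$. Put $\Delta=\sum_s(\widehat{\mathbb P}_N(O_s)-q)_+$.

A binomial variable $Y$ with $N\ge2$ and $1/N\le q\le1-1/N$ satisfies $\mathbb E|Y-Nq|\ge\sqrt{Nq(1-q)/2}$, see [6]. Therefore $\mathbb E\Delta\ge\frac16\sqrt{M/N}$. Changing one observation changes $\Delta$ by at most $1/N$, so the Efron–Stein inequality gives $\operatorname{Var}\Delta\le1/(2N)$. By Chebyshev's inequality,

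$$\Pr\Big\{\Delta<\tfrac18\sqrt{M/N}\Big\}\le\frac{288}M<\frac12.$$

Choose $x_s=\tau+\eta$ exactly when $\widehat{\mathbb P}_N(O_s)>q$. For the corresponding function $f_x$, the empirical mass at $\tau+\eta$ exceeds the true mass there by $\Delta$. The true law gives mass at most $k\eta$ to $(\tau,\tau+\eta)$, and no mass to values above $\tau+\eta$. Every coupling must therefore move a mass of at least $\Delta-k\eta$ over a distance of at least $\eta$. With probability at least $1/2$,

$$\varepsilon_N^*(\mathcal F)^2\ge\eta^2(\Delta-k\eta)\ge\frac{\eta^2}{24}\sqrt{\frac MN}\ge\frac c{k^2}\Big(\frac MN\Big)^{3/2}.$$

Substituting the values of $M$ and $k$ completes the proof. ∎

### A.6 Proofs of Propositions 1 and 2 and Corollaries 2 and 3

*Proof (Proposition 1).* Let $\nu=\mathbb P^f$, with distribution function $Q$. Let $J$ have endpoints $a<b$ and length $r$.

We use a Hardy-type estimate. Suppose that there are $t_0\in[a,b]$ and $\lambda>0$ such that, for almost every $t$,

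$$\nu([a,t])\le\lambda\rho(t)\ \text{ if }a<t<t_0,\qquad\nu([t,b])\le\lambda\rho(t)\ \text{ if }t_0<t<b. \tag{18}$$

The Cauchy–Schwarz inequality gives $(\phi(y)-\phi(t_0))^2\le r\,\big|\int_{t_0}^y\phi'^2\,dt\big|$ for $y\in J$. By Fubini's theorem,

$$\int_J(\phi-\phi(t_0))^2\,d\nu\le r\lambda\int_J\phi'^2\rho\,dt.$$

It remains to verify (18), with $\lambda=er$ in part 1 and $\lambda=\gamma/h$ in part 2.

*Part 1.* Replacing $f$ by $1-f$ if necessary, assume that $f$ is convex. For $0<\vartheta<1$,

$$\{f\le\vartheta s+(1-\vartheta)t\}\supset\vartheta\{f\le s\}+(1-\vartheta)\{f\le t\}.$$

Since $\mathbb P$ is log-concave, so is $Q$. Let $t_*=\inf\{t:Q(t)>0\}$. We may shrink $J$ so that $a\ge t_*$. On $(t_*,\infty)$, the law $\nu$ is absolutely continuous with $\rho=gQ$, where the right derivative $g$ of $\log Q$ is nonincreasing.

Let $t_0=\sup\{t\in(a,b):g(t)\ge1/r\}$, with $t_0=a$ if this set is empty. For $a<t<t_0$,

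$$\nu([a,t])\le Q(t)\le r\rho(t).$$

For $t_0<t<b$ we have $Q(b)\le eQ(t)$, and so

$$\nu([t,b])\le r\,g(t)Q(b)\le er\rho(t).$$

*Part 2.* The $s$-neighborhood of $\{f\le t\}$ lies in $\{f\le t+\gamma s\}$. Hence $\gamma\rho(t)\ge h\min\{Q(t),1-Q(t)\}$ for almost every $t$. Take $t_0$ to be the point of $[a,b]$ nearest to a fixed median of $\nu$. Then (18) holds with $\lambda=\gamma/h$. ∎

*Proof (Proposition 2).* On the given event, every ball in (2) contains the corresponding true law. This proves part 1.

Each ball is also contained in the ball of twice the radius around that true law. The mean is 1-Lipschitz for $W_2$, so every $x$ admitted in the infimum of part 2 is feasible for (2). Its robust objective value is at most $\Phi(\mathbb P^{F(x,\cdot)})+2L\varepsilon\gamma_{x,F}$. The optimality of $\widehat x$ and part 1 give the claim. ∎

*Proof (Corollary 2).* The functions $F(x,\cdot)/p$ are convex and the functions $G(x,\cdot)$ are concave. All take values in $[-b,b]$ and are 1-Lipschitz in $x$ for the $\ell_1$ norm. After rescaling to $[0,1]$, the class has covering numbers at most $2(C/r)^m$ for $r\le1$. Hence $\Gamma\le C\sqrt m$, and Corollary 1 applies. ∎

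*Proof (Corollary 3).* Apply Theorem 1 to the unit ball of $\|\cdot\|_*$. For the Euclidean ball, $w\le\sqrt{\operatorname{tr}\Lambda}$ and $\sigma^2=\|\Lambda\|_{\mathrm{op}}$. For the $\ell_1$ ball, $\sigma^2=\max_i\Lambda_{ii}$ and $w\le\sigma\sqrt{2\log(2n)}$. ∎

## References

1. Asadi, A., Abbe, E., Verdú, S.: Chaining mutual information and tightening generalization bounds. NeurIPS (2018)
2. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
3. Bartl, D., Mendelson, S.: Structure preservation via the Wasserstein distance. arXiv:2209.07058
4. Bartl, D., Mendelson, S.: A uniform Dvoretzky–Kiefer–Wolfowitz inequality. arXiv:2312.06442
5. Bartl, D., Mendelson, S.: On the structure of marginals in high dimensions. arXiv:2603.17291
6. Berend, D., Kontorovich, A.: A sharp estimate of the binomial mean absolute deviation with applications. Statistics & Probability Letters **83** (2013)
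7. Bobkov, S.: Isoperimetric and analytic inequalities for log-concave probability measures. Annals of Probability **27** (1999)
8. Bobkov, S., Gentil, I., Ledoux, M.: Hypercontractivity of Hamilton–Jacobi equations. Journal de Mathématiques Pures et Appliquées **80** (2001)
9. Bobkov, S., Ledoux, M.: One-dimensional empirical measures, order statistics, and Kantorovich transport distances. Memoirs of the AMS **261** (2019)
10. Boedihardjo, M.T.: Sharp bounds for max-sliced Wasserstein distances. arXiv:2403.00666
11. Fonseca, D., Junca, M.: Distributionally robust optimization with expected constraints via optimal transport. Preprint
12. Fonseca, D., Junca, M.: Decision-dependent Wasserstein distributionally robust optimization. arXiv:2303.03971
13. Fournier, N., Guillin, A.: On the rate of convergence in Wasserstein distance of the empirical measure. Probability Theory and Related Fields **162** (2015)
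14. Gao, R.: Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. Operations Research **71** (2023)
15. Mohajerin Esfahani, P., Kuhn, D.: Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. Mathematical Programming **171** (2018)
16. Mitzenmacher, M., Upfal, E.: Probability and Computing. Cambridge University Press (2005)
17. Nietert, S., Sadhu, R., Goldfeld, Z., Kato, K.: Statistical, robustness, and computational guarantees for sliced Wasserstein distances. arXiv:2210.09160
18. Olea, J.L.M., Rush, C., Velez, A., Wiesel, J.: The out-of-sample prediction error of the square-root-LASSO and related estimators. arXiv:2211.07608
19. Otto, F., Villani, C.: Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. Journal of Functional Analysis **173** (2000)
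20. Peyre, R.: Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. ESAIM: Control, Optimisation and Calculus of Variations **24** (2018)
21. Schechtman, G.: Two observations regarding embedding subsets of Euclidean spaces in normed spaces. Advances in Mathematics **200** (2006)
22. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis **6** (1996)
23. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes, 2nd edn. Springer (2021)
24. Wu, Q., Li, J.Y.-M., Mao, T.: On generalization and regularization via Wasserstein distributionally robust optimization. arXiv:2212.05716
25. Zhou, L., Koehler, F., Sur, P., Sutherland, D.J., Srebro, N.: A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. NeurIPS (2022)
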